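# A Polynomial-Time Algorithm for Graph-Regularized Learning in Tree Space and CAT(0) Cube Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning problems that label the vertices of a graph and penalize the distances between adjacent labels, where the labels are phylogenetic trees or points of a CAT(0) cube complex. Label propagation, total variation denoising, convex clustering and Lipschitz regression all have this form. These problems are geodesically convex, but their domain has exponentially many cells. Existing methods either use diminishing step sizes or have no polynomial bound on the number of cells they visit. We give a deterministic algorithm that minimizes any convex nondecreasing function of the distances to accuracy $\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$. After doubling the coordinates, the squared distance becomes jointly submodular in its two arguments. We show that a function that is both submodular and geodesically convex can be minimized by a monotone sweep through linearly many cells.

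## 1 Introduction

Let $(V,E)$ be a graph with $n$ vertices and let $(X,d)$ be a metric space of labels. We study the problem

$$
\min_{x_i\in X_i,\ i\in V}\ f(x)\triangleq\varphi(\mathbf d(x)),\qquad \mathbf d(x)\triangleq\big(d(x_i,x_j)\big)_{ij\in E}, \tag{1}
$$

where $\varphi$ is convex and nondecreasing. The set $X_i\subseteq X$ is a single point when the label of $i$ is observed, and is all of $X$ when nothing is known about it. The goal is an $\epsilon$-minimizer, that is, a feasible point whose value is within $\epsilon$ of the minimum.

Many estimators have this form. With weights $w_{ij}\ge0$, label propagation [1] minimizes $\sum w_{ij}d(x_i,x_j)^2$. Total variation denoising [2], convex clustering [3] and the network lasso [4] fit observations $a_i$ by minimizing

$$
\sum_i d(x_i,a_i)^2+\sum_{ij}w_{ij}\,d(x_i,x_j), \tag{2}
$$

where each $a_i$ counts as an additional vertex with a fixed label. Lipschitz learning [5] minimizes $\max w_{ij}d(x_i,x_j)$.

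For Euclidean labels, (1) is an ordinary convex program. For tree-valued data, the standard label space is the tree space of Billera, Holmes and Vogtmann (BHV) [6]. It is a CAT(0) cube complex with one orthant for each tree topology. Problem (1) remains convex along geodesics, but solving it now includes choosing a topology at every vertex.

Stochastic and cyclic proximal point methods [7, 8, 9] converge in all complete CAT(0) spaces. They use diminishing steps and are sublinear already on the real line. Cell-by-cell methods [10, 11] solve a Euclidean convex program in each cell they visit, with no polynomial bound on the number of cells. Polynomial-time algorithms have been published for geodesics [12, 13], which correspond to a path with fixed ends. Polynomial solvability is recorded as open in [14] even for one unknown label, and an analogous question for general convex functions on manifolds is posed in [15].

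We prove that (1) can be solved in time polynomial in the input size and $\log(1/\epsilon)$. The result holds for every graph and every finite CAT(0) cube complex given in its standard compact encoding. It requires neither smoothness nor strong convexity, and it depends on the weights only through their bit lengths. The coupling between unknown labels is a real obstacle: with just two of them, no convex extension of the distance to the convex hull of the complex gives an exact relaxation (Proposition 1).

Section 2 sets up the model. Section 3 describes the algorithm and its relation to earlier work, and Section 4 states the guarantees. Section 5 treats tree space, hard constraints and two limitations. Section 6 concludes, and the proofs are in the appendix.

## 2 Notation and Preliminaries

Inequalities between vectors are coordinatewise, as are the minimum $\wedge$ and the maximum $\vee$. We write $t_+=\max\{t,0\}$. Geodesics are parametrized on $[0,1]$ with constant speed.

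Let $(P,\prec)$ be a finite poset in which each element $h$ has a rational length $L_h>0$. Define

$$
Y(P)=\Big\{y\in\prod_{h\in P}[0,L_h]\ :\ y_h=0\ \text{ or }\ y_g=L_g\ \text{ whenever } g\prec h\Big\}.
$$

This set is closed under $\wedge$ and $\vee$. Let $\rho(y,y')$ be the infimum of the Euclidean lengths of paths from $y$ to $y'$ inside $Y(P)$. A function $F$ on a sublattice of $Y(P)$ is *submodular* if

$$
F(y\wedge z)+F(y\vee z)\le F(y)+F(z).
$$

A *poset with inconsistent pairs* also carries a symmetric relation $\smile$ between distinct incomparable elements. This relation is inherited upward: if $g\smile h$, $g\preceq g'$ and $h\preceq h'$, then $g'\smile h'$. The associated complex is

$$
X=\{x\in Y(P)\ :\ x_g=0\ \text{ or }\ x_h=0\ \text{ whenever } g\smile h\},
$$

and $d$ is its own path metric. Every finite CAT(0) cube complex has this form with unit lengths [16]. If $|P|=m$, then $X$ is cut out of a box by at most $m^2$ *clauses*, each a disjunction of two equations. It may have exponentially many cells. We put $\Delta=1+2\sum_{h\in P}L_h$, which bounds its diameter.

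**Assumption 1.** The complex $X$ is given by a poset with inconsistent pairs and its lengths. Each $X_i=\{x\in X:\alpha_i\le x\le\beta_i\}$ is nonempty and is given by rational vectors $\alpha_i,\beta_i\in\prod_h[0,L_h]$.

**Assumption 2.** The function $\varphi:[0,\Delta]^E\to\mathbb R$ is convex, nondecreasing in each coordinate, and $\Lambda$-Lipschitz in the maximum norm for a given rational $\Lambda$. It can be evaluated at a rational point to accuracy $\eta$ in time polynomial in the bit length of the point and $\log(1/\eta)$.

The *input size* is the total bit length of the graph and of these data. Throughout, $\epsilon\in(0,1)$. We use three lemmas.

**Lemma 1** (convexity [16, 17]). *The space $X$ is CAT(0). In particular, geodesics are unique, the function $t\mapsto d(\gamma(t),\gamma'(t))$ is convex for any two geodesics $\gamma,\gamma'$, and for every $a\in X$,*

$$
d(a,\gamma(t))^2\le(1-t)\,d(a,\gamma(0))^2+t\,d(a,\gamma(1))^2-t(1-t)\,d(\gamma(0),\gamma(1))^2. \tag{3}
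$$

The lemma also applies to $Y(P)$, which is the case with no inconsistent pairs. Rational lengths reduce to equal lengths by replacing each element with a chain. This subdivision only justifies the lemma and is never computed.

**Lemma 2** (distance formula). *Let $y,y'\in Y(P)$ and $S=\{h:y_h\ne y'_h\}$. Then*

$$
\rho(y,y')^2=\min\Big\{\sum_{h\in S}\frac{(y'_h-y_h)^2}{\delta_h}\ :\ \delta>0,\ \ \sum_{h\in C}\delta_h\le1\ \text{ for every chain } C\subseteq S\Big\}. \tag{4}
$$

*The geodesic is piecewise linear and monotone in each coordinate, and $\rho(y,y')\le\|y-y'\|_1$. For rational $y,y'$, the distance can be computed to accuracy $\eta$ in time polynomial in the bit length of the data and $\log(1/\eta)$.*

Formula (4) is a variational form of the descriptions of geodesics in [12, 16]. Its constraints are those of Stanley's chain polytope [18].

**Lemma 3** (Euclidean convex minimization [19, Section 4.3]). *Let a convex function on a rational box have a known Lipschitz constant and an oracle that evaluates it to any requested accuracy. A rational $\epsilon$-minimizer can be found deterministically in oracle-polynomial time, measured in the bit lengths of the box, the Lipschitz constant and $\epsilon$.*

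This is the reduction from weak optimization to weak membership, applied to a truncated epigraph.

## 3 Methodology

We first compute the optimal value of a weighted sum of squared distances. We then reduce (1) to polynomially many such computations.

### 3.1 Doubling the complex

The complex $X$ is not closed under $\vee$, so we embed it in a lattice. Let $\widehat P$ contain two elements $h$ and $h^*$ for each $h\in P$, both of length $L_h$, and put $h^{**}=h$. Its order consists of the relations

$$
g\prec h\ \text{ and }\ h^*\prec g^*\quad\text{if } g\prec h \text{ in } P,\qquad\qquad g^*\prec h\quad\text{if } g\smile h.
$$

This order is transitive because inconsistency is inherited upward. Define $\iota:\mathbb R^P\to\mathbb R^{\widehat P}$ and $\sigma:\mathbb R^{\widehat P}\to\mathbb R^{\widehat P}$ by

$$
\iota(x)=(x,\,L-x),\qquad \sigma(y)_h=L_h-y_{h^*}.
$$

The constraint set $X_i$ corresponds to

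$$
K_i=\{y\in Y(\widehat P): c_i\le y\le\sigma(c_i)\},\qquad c_i=(\alpha_i,\,L-\beta_i).
$$

The product $K=\prod_iK_i$ lies in $Y(R)$, where the poset $R$ consists of $n$ disjoint copies of $\widehat P$. For $w\in[0,1]^E$, define

$$
F_w(y)=\frac12\sum_{ij\in E}w_{ij}\,\rho(y_i,y_j)^2,\qquad 
\mathcal E(w)=\min_{x\in\prod_iX_i}\ \sum_{ij\in E}w_{ij}\,d(x_i,x_j)^2 .
$$

We will show that $F_w$ is submodular and that its minimum over $K$ is $\mathcal E(w)$.

### 3.2 The monotone sweep

Algorithm 1 minimizes a function $F$ on an interval $[\ell,u]=\{y\in Y(R):\ell\le y\le u\}$, where $R$ is any finite poset and $\ell\le u$ belong to $Y(R)$. It keeps a point $b$ that lies below some nearly optimal solution. Each round minimizes $F$ over the box directly above $b$. A coordinate that comes close to the top of this box is fixed there permanently.

> **Algorithm 1: Monotone Sweep**
>
> **Input:** $F$, the interval $[\ell,u]$, tolerances $\theta,\xi>0$.
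>
> 1. Set $b=\ell$.
> 2. Let $A=\{h: b_h<u_h \text{ and } b_g=L_g\text{ for all } g\prec h\}$.
> 3. Let $Q=\{y: b_h\le y_h\le u_h \text{ for } h\in A,\ \ y_h=b_h\text{ for }h\notin A\}$.
> 4. Compute a $\xi$-minimizer $y$ of $F$ on the box $Q$.
> 5. If $y_h<u_h-\theta$ for all $h\in A$, return $y$.
> 6. Otherwise choose $h\in A$ with $y_h\ge u_h-\theta$, set $b_h=u_h$, and go to step 2.

Submodularity makes step 6 safe, and geodesic convexity makes the stopping rule correct.

### 3.3 General losses

The objective in (1) need not be submodular after doubling. We therefore use $\mathcal E$ only to describe which vectors of distances are attainable. For $r\ge0$, define

$$
\psi(r)=\max_{w\in[0,1]^E}\Big\{\mathcal E(w)-\sum_{e\in E}w_er_e^2\Big\},\qquad
\tau(r)=\min_{x\in\prod_iX_i}\ \max_{e\in E}\,\big(\mathbf d_e(x)-r_e\big)_+ .
$$

We will show that $\psi(r)=0$ exactly when some feasible $x$ has $\mathbf d(x)\le r$. Hence $\tau(r)$ can be found by bisection on $t\mapsto\psi(r+t\mathbf 1)$. The optimal value of (1) is then the value of the Euclidean convex program

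$$
\min_{r\in[0,\Delta]^E}\ \varphi(r)+\Lambda\,\tau(r). \tag{5}
$$

Algorithm 2 converts optimal values into a solution by deciding one clause at a time.

> **Algorithm 2: Solving Problem (1)**
>
> 1. Set $\eta=\epsilon/(2nm^2+1)$.
> 2. For every vertex $i$ and every clause defining $X$:
>    - For each of the two equations in the clause, tentatively impose it by tightening $\alpha_i$ or $\beta_i$. Compute (5) to accuracy $\eta$, taking the value $+\infty$ if $X_i$ becomes empty.
>    - Keep the equation with the smaller computed value.
> 3. Return an $\eta$-minimizer of $f$ on the resulting box $\prod_i\{x_i:\alpha_i\le x_i\le\beta_i\}$.

### 3.4 Relation to other algorithms

The closest methods are the cell-by-cell schemes of Miller, Owen and Provan [10] and of Goodwin, Lewis, López-Acedo and Nicolae [11]. They may have to examine exponentially many cells around a single point. In the doubled complex, Algorithm 1 examines one box per round and never reverses a decision.

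Several ingredients have known counterparts. The poset $\widehat P$ is the poset of halfspaces of the complex [20]. Doubling variables to obtain a lattice is familiar from integer programs with two variables per inequality [21] and from roof duality [22]. There it gives a half-integral relaxation, whereas here geodesic midpoints make it exact. The comparison of minimizers through $\wedge$ and $\vee$ is due to Topkis [23]. The sweep resembles Chandrasekaran's algorithm for complementarity problems with Z-matrices [24].

Hirai [25] studies related descent methods and location problems for vertex-valued labels under graph metrics. For continuous variables, submodularity alone gives running times polynomial in $1/\epsilon$ [26]. It cannot give $\log(1/\epsilon)$, since every function of one variable is submodular. Table 1 compares the guarantees.

**Table 1.** Algorithms for distance problems in tree space and CAT(0) cube complexes.

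| Algorithm | Problems | Guarantee |
|---|---|---|
| Owen–Provan [12] | geodesics in tree space | polynomial time |
| Hayashi [13] | geodesics, unit cubes | $\mathrm{poly}(m,\log(1/\epsilon))$ |
| Inductive mean [7] | means | expected squared error $O(1/k)$ after $k$ steps |
| Cyclic proximal point [8, 9] | means, medians, total variation | convergence with diminishing steps |
| Cell-by-cell descent [10, 11] | convex objectives | no polynomial bound on cells visited |
| Algorithm 2 | all of problem (1) | $\mathrm{poly}(\text{input size},\log(1/\epsilon))$ |

## 4 Convergence Analysis

The analysis starts from the structure of the doubled problem.

**Theorem 1** (submodular doubling). *The following hold for all $\alpha_i,\beta_i\in\prod_h[0,L_h]$.*

1. *One can compute $\ell_i,u_i\in Y(\widehat P)$ in polynomial time such that $K_i=\{y\in Y(\widehat P):\ell_i\le y\le u_i\}$. The set $X_i$ is geodesically convex, and it is nonempty if and only if $\ell_i\le u_i$.*
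2. *For $w\in[0,1]^E$, the function $F_w$ is submodular, geodesically convex and $2\Delta|E|$-Lipschitz on $K$.*
3. *If every $X_i$ is nonempty, then $\min_KF_w=\mathcal E(w)$.*

The next theorem applies to any function with the three properties in part 2.

**Theorem 2** (monotone sweep). *Let $|R|=p$, and let $B\ge1$ bound the diameter of $[\ell,u]\subseteq Y(R)$. Suppose $F$ is submodular, geodesically convex and $G$-Lipschitz on $[\ell,u]$. Set*

$$
\theta=\frac{\epsilon}{p+2+pG},\qquad \xi=\frac{\theta^2}{B}.
$$

*Then Algorithm 1 returns an $\epsilon$-minimizer of $F$ after at most $p+1$ rounds. Each round minimizes a Euclidean convex, $G$-Lipschitz function on a box.*

Thus the optimal value of label propagation takes at most $2nm+1$ convex programs, whatever the weights are. This independence matters because the reduction in Section 3.3 may query weights of exponentially different sizes. Combining the two theorems gives our main result.

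**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 2 returns a rational $\epsilon$-minimizer of problem (1). It is deterministic and runs in time polynomial in the input size and $\log(1/\epsilon)$.*

For the denoising objective, the estimator itself can be computed to high accuracy.

**Corollary 1.** *The objective (2) has a unique minimizer $x^\star$. For rational data, a point $x$ with $\sum_i d(x_i,x_i^\star)^2\le\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

## 5 Extensions

### 5.1 Tree space

A tree on $N$ labeled leaves is a nonnegative vector indexed by the splits (bipartitions) of the leaf set, whose support is pairwise compatible. BHV tree space is the set of these vectors with its path metric. It is unbounded and has exponentially many coordinates, but only the observed splits are needed.

**Corollary 2.** *Consider (1) in BHV tree space, with each label either free or fixed to a tree with rational edge lengths. Let $P$ be the set of observed splits, and let $L_h$ be the largest observed length of split $h$. Suppose $\varphi$ is nondecreasing on $\mathbb R_+^E$ and satisfies Assumption 2. Then an $\epsilon$-minimizer can be computed in time polynomial in $N$, $n$, the bit length of the data and $\log(1/\epsilon)$.*

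### 5.2 Distance constraints

The running time depends on $\Lambda$ only through its bit length, so hard constraints can be enforced by a large penalty.

**Corollary 3.** *Under Assumptions 1 and 2, add to (1) the constraints $\mathbf d(x)\le \bar r$ for a rational vector $\bar r$. Suppose the constrained problem is feasible and has value $f^\star$. In time polynomial in the input size and $\log(1/\epsilon)$, one can find $x\in\prod_iX_i$ such that*

$$
f(x)\le f^\star+\epsilon,\qquad \mathbf d(x)\le\bar r+\epsilon\mathbf 1 .
$$

This covers the fitting problem of Lipschitz regression, which minimizes $\sum_i d(x_i,a_i)^2$ subject to $d(x_i,x_j)\le\lambda D_{ij}$. Here $D_{ij}$ are the distances between the covariates.

### 5.3 Two limitations

One might try to avoid the sweep by extending the distance to a convex function on the convex hull of $X$. This fails for every such extension, even in a complex of three squares.

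**Proposition 1.** *There are a complex $X\subset\mathbb R^4$ and five upper bounds on distances, involving two unknown labels, with the following property. The bounds cannot be met in $X$. They can be met in $\mathrm{conv}(X)$ if $d$ is replaced by any convex function on $\mathrm{conv}(X)\times\mathrm{conv}(X)$ that agrees with $d$ on $X\times X$.*

The monotonicity in Assumption 2 also cannot be dropped. Take the trivial order and unit lengths, and let the inconsistent pairs be the edges of an arbitrary graph. Then $\max_{x\in X}d(0,x)^2$ is the independence number of that graph. Hence (1) is NP-hard already for $\varphi(r)=-r$.

## 6 Conclusion and Future Works

We have shown that graph-regularized learning with labels in tree space, or in any finite CAT(0) cube complex, can be solved to high accuracy in polynomial time. The proof combines the submodularity of the doubled complex with geodesic convexity.

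The result is theoretical. Algorithm 2 nests several ellipsoid computations, so the degree of the polynomial is large, and we have not implemented it. A direct method for (2) with a small polynomial running time would be valuable. We also do not decide exactly whether a coordinate of the minimizer is zero, or whether two optimal labels coincide. Finally, it would be interesting to know whether the result extends to CAT(0) complexes whose cells are not boxes.

## A Proof of Lemma 2

Assume $y\ne y'$ and write $z=y'-y$. By the Cauchy–Schwarz inequality and constant-speed reparametrization, $\rho(y,y')^2$ is the infimum of the energy $\int_0^1\|\dot\gamma\|_2^2\,dt$ over Lipschitz paths in $Y(P)$ from $y$ to $y'$.

**Lower bound.** Fix such a path $\gamma$. For $h\in S$, let $t_h^+$ be the first time at which $\gamma_h=y'_h$. Let $t_h^-$ be the last earlier time at which $\gamma_h=y_h$. On $(t_h^-,t_h^+)$ we have $0<\gamma_h<L_h$.

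Two comparable coordinates of a point of $Y(P)$ cannot both lie strictly between their bounds. These time intervals are therefore disjoint along every chain, so $\delta_h=t_h^+-t_h^-$ is feasible in (4). By Cauchy–Schwarz, $\int_0^1\dot\gamma_h^2\,dt\ge z_h^2/\delta_h$. Summing over $h$ shows that the energy is at least the right side of (4).

**Upper bound.** The minimum in (4) is attained because the objective diverges as any $\delta_h\to0$. Fix a minimizer $\delta$. Let $s_h$ be the largest $\delta$-weight of a chain in $S$ strictly below $h$. Then $s_h+\delta_h\le1$, and $s_g+\delta_g\le s_h$ whenever $g\prec h$ in $S$.

Move coordinate $h$ linearly from $y_h$ to $y'_h$ during the interval

$$
[s_h,\ s_h+\delta_h]\ \text{ if } z_h>0,\qquad [1-s_h-\delta_h,\ 1-s_h]\ \text{ if } z_h<0,
$$

and keep it constant at all other times. To check that this path $\gamma$ stays in $Y(P)$, suppose $g\prec h$ and $\gamma_h(t)>0$.

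- If $y_h>0$ and $y'_h>0$, then $y_g=y'_g=L_g$, so $\gamma_g(t)=L_g$.
- If $y_h=0<y'_h$, then $y'_g=L_g$ and $t>s_h$. Coordinate $g$ is either constant or has finished increasing by time $s_h$. Hence $\gamma_g(t)=L_g$.
- If $y_h>0=y'_h$, the previous argument applies with time reversed.

The energy of $\gamma$ is $\sum_{h\in S}z_h^2/\delta_h$, which proves (4). Since $\gamma$ minimizes the energy, it is the geodesic. It is piecewise linear and coordinatewise monotone by construction. The feasible choice $\delta_h=|z_h|/\|z\|_1$ gives $\rho(y,y')\le\|z\|_1$.

**Computation.** Optimizing over the scale of $\delta$ shows that

$$
\rho(y,y')=\min_{\delta>0}\ \frac12\Big(\sum_{h\in S}\frac{z_h^2}{\delta_h}+\max_{C}\sum_{h\in C}\delta_h\Big),
$$

where $C$ ranges over the chains in $S$. At a minimizer the second term equals $\rho(y,y')$, so every $\delta_h\le\|z\|_1$. Adding $\kappa>0$ to every $\delta_h$ raises the objective by at most $|P|\kappa/2$.

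We may therefore take $\kappa=\eta/|P|$ and minimize over $[\kappa,\|z\|_1+\kappa]^S$ to accuracy $\eta/2$. On this box the objective is convex and has a Lipschitz constant of polynomial bit length. It is evaluated exactly by a longest-path computation in an acyclic graph, so Lemma 3 applies. ∎

## B Proof of Theorem 1

Write $Y=Y(\widehat P)$. By Lemma 2, its diameter is at most $\Delta$.

**The embedding.** In $\widehat P$, the relation $g\prec h$ is equivalent to $h^*\prec g^*$. Suppose $y\in Y$, $g\prec h$ and $\sigma(y)_h>0$. Then $y_{h^*}<L_h$, so $y_{g^*}=0$ and $\sigma(y)_g=L_g$. Thus $\sigma$ maps $Y$ to itself. It is an involution and a Euclidean isometry, so it preserves $\rho$. It also reverses coordinatewise inequalities.

The fixed points of $\sigma$ are the vectors $\iota(x)$. For these vectors, the clauses of $Y$ are exactly the clauses of $X$. Hence the fixed set of $\sigma$ in $Y$ is $\iota(X)$.

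By uniqueness, the geodesic between two fixed points is fixed pointwise, so it lies in $\iota(X)$. Since $\iota$ multiplies Euclidean lengths by $\sqrt2$, it maps geodesics to geodesics, and

$$
\rho(\iota(x),\iota(x'))=\sqrt2\,d(x,x'). \tag{6}
$$

Uniqueness also shows that, for every $y\in Y$, the midpoint of $y$ and $\sigma(y)$ is fixed by $\sigma$.

**Part 1.** Set $(\ell_i)_g=L_g$ if $(c_i)_h>0$ for some $h\succ g$, and set $(\ell_i)_g=(c_i)_g$ otherwise. This is the least point of $Y$ above $c_i$. Consequently $u_i=\sigma(\ell_i)$ is the greatest point of $Y$ below $\sigma(c_i)$, and $K_i$ has the stated form.

The set $K_i$ is invariant under $\sigma$. It is geodesically convex because geodesics are coordinatewise monotone. Since $\iota(X_i)=K_i\cap\iota(X)$, the set $X_i$ is geodesically convex too. If $X_i$ is nonempty, then $\ell_i\le u_i$. Conversely, if $\ell_i\le u_i$, their midpoint lies in $K_i\cap\iota(X)$.

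**Part 2.** We use the classical fact that taking the minimum and maximum of two functions preserves their total Dirichlet energy. Let $\gamma$ be the geodesic from $y$ to $y'$, and let $\zeta$ be the geodesic from $z$ to $z'$. Since $Y$ is a lattice, $\gamma\wedge\zeta$ and $\gamma\vee\zeta$ are piecewise linear paths in $Y$.

In each coordinate, and at all but finitely many times, the derivatives of these two paths are those of $\gamma$ and $\zeta$ in some order. Their total energy therefore equals that of $\gamma$ and $\zeta$. It follows that

$$
\rho(y\wedge z,\,y'\wedge z')^2+\rho(y\vee z,\,y'\vee z')^2\le\rho(y,y')^2+\rho(z,z')^2 .
$$

Summing over the edges with weights $w_{ij}/2$ proves that $F_w$ is submodular.

The metric on $Y(R)=Y^V$ is the $\ell_2$ product metric, so its geodesics are tuples of geodesics. By Lemma 1, each $\rho(y_i,y_j)$ is nonnegative and convex along them. Its square is therefore convex, and so is $F_w$.

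Finally, replacing $y$ by $y'$ changes the term of edge $ij$ by at most

$$
\Delta\big(\rho(y_i,y'_i)+\rho(y_j,y'_j)\big)\le2\Delta\,\rho(y,y').
$$

This gives the Lipschitz bound.

**Part 3.** Equation (6) gives $\min_KF_w\le\mathcal E(w)$. For the converse, take $y\in K$ and apply $\sigma$ at every vertex. Then $\sigma(y)\in K$ and $F_w(\sigma(y))=F_w(y)$. The midpoint of these two points has the form $(\iota(x_i))_{i\in V}$ with $x_i\in X_i$. Convexity and (6) give

$$
\mathcal E(w)\le\sum_{ij\in E}w_{ij}\,d(x_i,x_j)^2\le F_w(y).\qquad ∎
$$

## C Proof of Theorem 2

**The subproblems.** Suppose $b\in[\ell,u]$, as holds initially. We claim that $Q\subseteq[\ell,u]$. Let $y\in Q$, $g\prec h$ and $y_h>0$. If $h\in A$, then $b_g=L_g$ by the definition of $A$. If $h\notin A$, then $b_h=y_h>0$, and again $b_g=L_g$. In both cases $y_g=L_g$, which proves the claim.

Straight segments in $Q$ are geodesics, since no path is shorter than a straight segment. Thus $F$ is convex and $G$-Lipschitz on $Q$ in the Euclidean sense.

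The updated point $b$ lies in $Q$, so the invariant $b\in[\ell,u]$ is preserved. Each update fixes a new coordinate at its upper bound. Hence there are at most $p$ updates and $p+1$ rounds.

**A nearly optimal point above $y$.** Define

$$
M(b)=\min\{F(z):z\in[\ell,u],\ z\ge b\}.
$$

In a given round, let $z$ attain $M(b)$ and let $y$ be the point computed in step 4. Since $b\le y\wedge z\le y$, we have $y\wedge z\in Q$. Therefore $F(y)\le F(y\wedge z)+\xi$, and submodularity gives

$$
F(y\vee z)\le F(z)+F(y)-F(y\wedge z)\le M(b)+\xi. \tag{7}
$$

**A round with an update.** Suppose step 6 changes $b$ to $b'$ in coordinate $h$. The point $y\vee z\vee b'$ lies in $[\ell,u]$ and is above $b'$. It differs from $y\vee z$ only in coordinate $h$, and by at most $\theta$. Lemma 2 and (7) imply

$$
M(b')\le M(b)+\xi+G\theta. \tag{8}
$$

**The final round.** Now $y_h<u_h-\theta$ for all $h\in A$. Let $\gamma$ be the geodesic from $y$ to $y\vee z$, and put $t=\theta/B\le1$ and $q=\gamma(t)$. Lemma 2 gives $y\le q\le u$. Moreover $\|q-y\|_2\le tB=\theta$, so $q_h<u_h$ for all $h\in A$.

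We claim that $q\in Q$, that is, $q_h=b_h$ for every $h\notin A$. This is clear if $b_h=u_h$. Otherwise some $g\prec h$ has $b_g<L_g$, and we choose a minimal such $g$. Every predecessor of $g$ is at its full length in $b$. Hence one of two cases holds:

- $g\in A$, in which case $q_g<u_g\le L_g$;
- $b_g=u_g$, in which case $q_g=b_g<L_g$.

In either case $q_g<L_g$. Since $q$ and $b$ lie in $Y(R)$, we get $q_h=0=b_h$. This proves the claim.

Geodesic convexity and (7) now give

$$
F(y)-\xi\le F(q)\le(1-t)F(y)+t\big(M(b)+\xi\big).
$$

Rearranging yields $F(y)\le M(b)+\xi+\xi B/\theta$. Apply (8) at most $p$ times, and use $\xi\le\theta$ and $\xi B/\theta=\theta$. We obtain

$$
F(y)\le M(\ell)+p(\xi+G\theta)+\xi+\theta\le\min_{[\ell,u]}F+\epsilon.\qquad ∎
$$

## D Proof of Theorem 3

Call a quantity *computable* if it can be approximated to any accuracy $\eta$ in time polynomial in the input size, the bit length of its arguments and $\log(1/\eta)$. Each step below makes polynomially many calls of polynomial bit length to earlier steps. The nesting depth is constant, so the total running time is polynomial. Write $\mathcal X=\prod_iX_i$, which is compact and geodesically convex.

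**Step 1: $\mathcal E$ is computable.** By Lemma 2, $F_w$ is computable. By Theorem 1, we may apply Theorem 2 with $p=2nm$, $G=2\Delta|E|$ and $B=n\Delta$. Each round takes polynomial time by Lemma 3. The coordinates of $b$ are always coordinates of $\ell$ or $u$, so their bit lengths do not grow. Evaluating $F_w$ at the returned point approximates $\mathcal E(w)$.

**Step 2: $\psi$ is computable and measures infeasibility.** The function $\mathcal E$ is a minimum of linear functions with coefficients in $[0,\Delta^2]$. It is therefore concave and Lipschitz, and Lemma 3 shows that $\psi$ is computable.

Consider the compact set

$$
\mathcal S=\{s\in[0,\Delta^2]^E:\ \text{some } x\in\mathcal X \text{ has } \mathbf d_e(x)^2\le s_e\text{ for all } e\}.
$$

It is convex, because all the functions $\mathbf d_e^2$ are convex along the geodesic joining two witnesses. For $w\ge0$ we have $\mathcal E(w)=\min_{s\in\mathcal S}\langle w,s\rangle$. The minimax theorem gives

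$$
\psi(r)=\min_{s\in\mathcal S}\ \max_{w\in[0,1]^E}\sum_ew_e(s_e-r_e^2)
=\min_{x\in\mathcal X}\sum_e\big(\mathbf d_e(x)^2-r_e^2\big)_+ . \tag{9}
$$

**Step 3: $\tau$ is computable.** Let $r\ge0$ and $t\ge0$. If $\tau(r)\le t$, then (9) gives $\psi(r+t\mathbf 1)=0$. If $\tau(r)\ge t+\eta$, then every $x\in\mathcal X$ has an edge with $\mathbf d_e(x)\ge r_e+t+\eta$. In that case (9) gives $\psi(r+t\mathbf 1)\ge\eta^2$.

Approximate $\psi(r+t\mathbf 1)$ to accuracy $\eta^2/3$. A result of at most $\eta^2/2$ certifies $\tau(r)<t+\eta$, and a larger result certifies $\tau(r)>t$. Bisection on $[0,\Delta]$ thus determines $\tau(r)$ within $2\eta$ after $O(\log(\Delta/\eta))$ tests.

**Step 4: the optimal value is computable.** The function $\tau$ is $1$-Lipschitz in the maximum norm. To see that it is convex, let $x$ and $x'$ attain $\tau(r)$ and $\tau(r')$, and let $\gamma$ be the geodesic between them. Lemma 1 gives

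$$
\mathbf d(\gamma(t))\le(1-t)r+tr'+\big((1-t)\tau(r)+t\tau(r')\big)\mathbf 1,
$$

which proves convexity. By Lemma 3, the value of (5) is computable.

Taking $r=\mathbf d(x)$ shows that this value is at most $\min_{\mathcal X}f$. Conversely, take any $r\in[0,\Delta]^E$ and let $x$ attain $\tau(r)$. Assumption 2 gives

$$
f(x)\le\varphi(\mathbf d(x)\vee r)\le\varphi(r)+\Lambda\tau(r).
$$

Hence (5) equals $\min_{\mathcal X}f$.

**Step 5: recovering a solution.** Every feasible point satisfies one of the two equations of the clause under consideration. So one of the two tightened problems has the same optimal value as the current problem. Emptiness is decided exactly by Theorem 1, and each nonempty problem again satisfies Assumption 1. Choosing between two values known to accuracy $\eta$ loses at most $2\eta$. There are at most $nm^2$ choices.

After the last choice, every point of the remaining box satisfies all clauses. The box is therefore contained in the original feasible set, and its straight segments are geodesics. On this box, $f$ is computable and $2\Lambda$-Lipschitz. It is convex because $\varphi$ is convex and nondecreasing. Lemma 3 implements step 3 of Algorithm 2, and the total error is at most $(2nm^2+1)\eta=\epsilon$. ∎

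## E Proofs of Corollaries 1–3

**Corollary 1.** A minimizer $x^\star$ exists by compactness. Let $\gamma$ be the geodesic from $x^\star$ to a feasible point $x$. Apply (3) to the first sum in (2), and convexity to the second. This gives

$$
f(x^\star)\le f(\gamma(t))\le(1-t)f(x^\star)+tf(x)-t(1-t)\sum_id(x_i,x_i^\star)^2 .
$$

Subtract $f(x^\star)$, divide by $t$ and let $t\to0$ to obtain $\sum_id(x_i,x_i^\star)^2\le f(x)-f(x^\star)$. This proves uniqueness, and Theorem 3 gives the algorithm. ∎

**Corollary 2.** Give $P$ the trivial order, and call two splits inconsistent when they are incompatible. The resulting complex $X$ is a subset of tree space that contains all observed trees, and $|P|\le n(2N-3)$.

Let $\pi$ delete every split outside $P$ and truncate the length of each $h\in P$ at $L_h$. It maps tree space onto $X$, fixes $X$ pointwise, and does not increase the Euclidean length of any path. Hence the path metric of $X$ agrees with the BHV metric, and $\pi$ does not increase distances.

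Since $\varphi$ is nondecreasing, applying $\pi$ to every label does not increase the objective. It therefore suffices to solve the problem in $X$, which Theorem 3 does. ∎

**Corollary 3.** Put $\Gamma=1+\Lambda\Delta/\epsilon$ and apply Theorem 3 to the loss $\varphi(r)+\Gamma\max_e(r_e-\bar r_e)_+$. Comparing the output $x$ with a constrained minimizer gives

$$
f(x)+\Gamma\max_e\big(\mathbf d_e(x)-\bar r_e\big)_+\le f^\star+\epsilon .
$$

Thus $f(x)\le f^\star+\epsilon$. Since $f^\star-f(x)\le\Lambda\Delta$, the largest violation is at most $(\Lambda\Delta+\epsilon)/\Gamma=\epsilon$. ∎

## F Proof of Proposition 1

Take four elements of length $80$, the trivial order, and the inconsistent pairs $\{1,3\}$, $\{2,4\}$ and $\{1,4\}$. The map $x\mapsto(x_1-x_3,\,x_2-x_4)$ identifies $X$ with the square $[-80,80]^2$ minus the open fourth quadrant. Fix the labels

$$
a=(0,0,0,8),\quad b=(30,72,0,0),\quad a'=(0,0,6,8),\quad b'=(30,40,0,0).
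$$

Consider the five bounds

$$
d(x,a)\le43,\quad d(x,b)\le43,\quad d(x',a')\le30,\quad d(x',b')\le30,\quad d(x,x')\le16.3 .
$$

The geodesics from $a$ to $b$ and from $a'$ to $b'$ both pass through the origin, and their lengths are $86$ and $60$. The first four bounds force $x$ and $x'$ to be their midpoints. In the plane, these are $35\,(5/13,12/13)$ and $20\,(3/5,4/5)$. Their squared distance is

$$
35^2+20^2-2\cdot35\cdot20\cdot\frac{63}{65}=\frac{3485}{13}>268>16.3^2 .
$$

So the bounds cannot be met in $X$.

Now let $D$ be any convex extension of $d$, and take the Euclidean midpoints

$$
x=\tfrac12(a+b)=(15,36,0,4),\qquad x'=\tfrac12(a'+b')=(15,20,3,4).
$$

Convexity of $D$ gives the first four bounds. For the fifth, put $p=(60,80,0,0)$, $q=(0,0,0,16)$, $s=(0,32,0,0)$ and $s'=(0,0,6,0)$, all of which lie in $X$. Then

$$
(x,x')=\tfrac14(p,p)+\tfrac14(q,q)+\tfrac12(s,s').
$$

Therefore $D(x,x')\le\frac12d(s,s')=\sqrt{265}<16.3$. ∎
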